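# Equalizing Residual Energies in Systems of Nonidentical Nonideal Batteries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider rechargeable batteries that share a prescribed amount of work over a finite horizon, with the aim of maximizing the smallest residual energy. For identical two-well kinetic batteries, Wang and Cassandras showed that an optimal policy can be chosen to leave equal residual energies whenever some feasible policy does so. We prove a stronger property for nonidentical batteries, each modeled as a finite linear network of wells, with state constraints, time-varying chargers and measurable controls. Simultaneous charging and discharging may be forbidden. We assume that the recovery flow into an empty available well does not grow with time. This holds for every two-well model, and for discretized diffusion models that start at rest and are charged at the electrode. Under this assumption, every combination of residual energies and work that lies componentwise between two attainable ones is attainable, with no more recharging than the larger one uses. The equalization theorem follows, along with all attainable common levels and the optimal value when there is no such level. We determine exactly which networks of wells have the equalization property for all chargers and initial states. We also show that an optimal policy need not exist, even for two identical batteries.**

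***Index Terms*—Energy-aware systems, kinetic battery model, nonidentical batteries, optimal control, reachable sets, state constraints.**

## I. Introduction

When several batteries supply one load, the way the load is divided determines how much energy each has left for the next task. The division matters all the more because real batteries are not ideal: only part of their charge is immediately available, and the rest is recovered gradually. The kinetic battery model (KBM) [2] represents this by two connected wells. Diffusion models [3] and chains of wells [4] describe the same effect in more detail.

Wang and Cassandras studied the optimal discharging and recharging of one KBM in [5], and of $N$ identical KBMs in [1]. In the latter problem, a given amount of work must be completed by time $T$, no battery may charge while it discharges, and the smallest residual energy is maximized. Their main result [1, Theorem 1] states that if some feasible policy equalizes the residual energies, then so does some optimal policy. A companion result [1, Theorem 2] gives the optimal value when equalization is infeasible. Nonidentical batteries and more detailed battery models are both left there for future work.

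Related work has addressed other questions. Policies that extend the lifetime of several KBMs are developed in [6] and [7]. For sensor networks with nonideal batteries, [8] shows that an optimal allocation of initial energy depletes all nodes together. Heterogeneous fleets of stores without a recovery effect are well understood [9], [10], and recent work gives realizability guarantees for their aggregate models [11]. The link between max-min and equitable allocations goes back to fair division [12], where there are no state constraints. We are not aware of an extension of the equalization theorem of [1] in either of the two directions proposed there.

In this paper, we make both extensions. Each battery may have its own network of wells, capacity, discharge coefficient and time-varying charger. Apart from this model, the only hypothesis is a fading condition on the recovery flow (Assumption 1), which every two-well KBM satisfies. We obtain the following results.

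1. Under Assumption 1, the attainable vectors of residual energies and work form an *order-convex* set: any vector lying componentwise between two attainable ones is attainable. Moreover, no additional recharging is needed to attain it (Theorem 1).
2. Consequently, if equalization is feasible, every feasible policy is matched or bettered by an equalizing one (Theorem 2). If it is not, the optimal value is that of the weakest battery left to recharge (Theorem 3).
3. A single vector inequality characterizes the networks for which the equalization property holds regardless of the charger and the initial state (Theorem 4).
4. Even in the setting of [1], equalization can be feasible while no optimal policy exists (Proposition 1). The existence of an optimal policy is therefore a tacit hypothesis of [1, Theorem 1]. Our results do not need it.

From [1] we take the idea of transferring load between two batteries while trimming the recharge to respect capacity, and our Lemma 2 plays the role of Lemma 2 there. We also use three standard tools: the ordering argument of Brézis and Browder [13], Skorokhod reflection [14], and comparison for cooperative systems [15]. What makes the nonconvex problem tractable is that our modifications never increase a recharge rate, so the ban on simultaneous charging and discharging survives passage to the limit.

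Section II states the problem. Section III proves order-convexity and derives its consequences for optimal control. Section IV establishes the limits of these results, and Section V concludes.

## II. Problem Statement

Let $S=\{1,\dots,N\}$ index the batteries. All battery data may depend on $i\in S$, and we omit this index when discussing one battery.

A battery consists of an available well, numbered $0$, and $n\ge1$ bound wells. Their levels form the vector $x=(r,b)$, where $r=x_0$ and $b=(x_1,\dots,x_n)$. Well $l$ has width $m_l>0$, with $m_0=1$. Wells $l$ and $q$ are joined by a conductance $k_{lq}=k_{ql}\ge0$, and the graph of positive conductances is connected. Define the matrix $A$ by

$$(Ax)_l=\frac1{m_l}\sum_{q\ne l}k_{lq}(x_q-x_l).\tag{1}$$

The load draws on well $0$, and the charger feeds one well $p\in\{0,\dots,n\}$, called the *port*. The discharge rate $u$ and the recharge rate $h$ are measurable functions on $[0,T]$, and relations between controls are understood almost everywhere (a.e.). With $e_l$ denoting a unit vector, we require

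$$\dot x(t)=Ax(t)-c\,u(t)e_0+g(t)h(t)e_p\tag{2}$$

$$r(t)\ge0,\qquad x_l(t)\le B,\quad l=0,\dots,n\tag{3}$$

$$0\le h(t)\le1,\qquad 0\le u(t)\le\varphi(h(t)).\tag{4}$$

Here $c>0$, the charger strength $g\ge0$ is bounded and measurable, and $x(0)\in[0,B]^{n+1}$ is given. The function $\varphi:[0,1]\to[0,1]$ is nonincreasing with $\varphi(0)=1$. Taking $\varphi(h)=0$ for $h>0$ gives the constraint $uh=0$. Taking $\varphi(h)=1-h$ gives its convex relaxation, and $\varphi\equiv1$ allows unrestricted simultaneous operation.

A control $(u,h)$ satisfying (2)–(4) is *admissible* for the battery. A policy $\pi=(u_i,h_i)_{i\in S}$ is *admissible* if each of its controls is admissible and

$$\sum_{i\in S}u_i(t)\le1.\tag{5}$$

Its work is $W(\pi)=\int_0^T\sum_iu_i\,dt$, and its vector of residual energies is $R(\pi)=(r_i(T))_{i\in S}$. Vector inequalities are componentwise. A battery *works* on an interval if its discharge rate has a positive integral there; if no interval is named, $[0,T]$ is meant.

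Given a workload $Q$, let $\Pi$ be the set of *feasible* policies, namely the admissible ones with $W(\pi)=Q$. The problem is

$$J^*=\sup_{\pi\in\Pi}J(\pi),\qquad J(\pi)=\min_{i\in S}r_i(T).\tag{6}$$

A policy is *equalizing at level* $v$ if $r_i(T)=v$ for all $i$. The problem of [1] is the case $n=p=m_1=1$ with $uh=0$, constant $g<c$, $r(0)\le b(0)$, and the same $k_{01},c,g,B$ for all batteries.

To state our assumption, write

$$A=\begin{pmatrix}-\bar k&k^\top\\ \kappa&F\end{pmatrix},\qquad y(t;v)=k^\top e^{Ft}v,\tag{7}$$

where $k_l=k_{0l}$, $\kappa_l=k_l/m_l$ and $\bar k=\sum_lk_l$. Thus $y(t;v)$ is the flow into the available well when that well is held empty, the charger is off, and the bound wells start from $v\in\mathbb R^n$.

*Assumption 1:* For each battery, $y(\cdot\,;b(0))$ is nonincreasing on $[0,\infty)$. If $p\ge1$, so is $y(\cdot\,;e_p)$, with $e_p$ regarded as a vector of $\mathbb R^n$.

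*Remark 1:* Since $e^{Ft}\ge0$ entrywise, Assumption 1 holds in each of the following cases.

1. $k^\top F\le0$, with any port and any initial state. This includes every *star*, in which bound wells are joined only to the available well. In particular, it includes every two-well KBM, with equal or unequal widths.
2. Any network with $p=0$ whose bound wells start at a common level, because $F\mathbf 1=-\kappa\le0$. This includes the chains obtained by discretizing a diffusion model that starts at rest and is charged at the electrode.

## III. Optimal Control Properties

Assumption 1 is in force throughout this section. Solving (2) gives

$$r(t)=\rho(t)-c\int_0^ta(t-s)u(s)\,ds+\int_0^td(t-s)g(s)h(s)\,ds,\tag{8}$$

where $\rho(t)=(e^{At}x(0))_0$, $a(t)=(e^{At})_{00}$ and $d(t)=(e^{At})_{0p}$. We will use four elementary properties.

P1) For $t>0$, the matrix $e^{At}$ has positive entries and unit row sums. Hence increasing $u$ or decreasing $h$ cannot raise any level. The upper bounds in (3) hold automatically when $h=0$, and the zero control is admissible. Also, $r\ge0$ implies $b\ge0$.

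P2) Conjugation by the square roots of the widths turns $A$ into a symmetric negative semidefinite matrix, and $F$ into a symmetric negative definite one. Hence $e^{Ft}\to0$, and both $a$ and $y(\cdot\,;\kappa)$ are nonnegative combinations of nonincreasing exponentials. Since $a(0)=1$ and $\dot a(0)=-\bar k<0$, the function $a$ is positive, strictly decreasing and log-convex.

P3) Regard controls as elements of $L^2$. Weak convergence of controls implies uniform convergence of trajectories. All constraints except $u\le\varphi(h)$ define convex, weakly closed sets. That constraint does too if $h$ is fixed or if $u=0$.

P4) Let $w$ be Lipschitz with $w(0)\le0$. Suppose that, for each $l$, we have $\dot w_l\le(Aw)_l$ a.e. on $\{w_l>0\}$. Then $w\le0$ on $[0,T]$. Indeed, a.e.,

$$\frac{d}{dt}\sum_lm_l\max\{w_l,0\}\le\sum_{l:\,w_l>0}\ \sum_{q:\,w_q\le0}k_{lq}(w_q-w_l)\le0 .$$

The main result of this section (Theorem 1) rests on five lemmas. The first shows how to restore the state constraints after one of the two rates has been lowered.

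*Lemma 1:* Let $(u,h)$ be admissible for a battery, with trajectory $x$.

a) If $0\le\tilde u\le u$, there is $\tilde h\le h$ such that $(\tilde u,\tilde h)$ is admissible and its trajectory satisfies $\tilde x\ge x$.

b) There is $\tilde u\le u$ such that $(\tilde u,0)$ is admissible and its trajectory satisfies $\tilde x\le x$.

*Proof:* a) Put $f=-c\tilde ue_0+ghe_p$ and consider the reflected equation

$$\dot{\tilde x}=A\tilde x+f-\ell e_p,\qquad \int_0^t\ell=\max_{s\le t}\Big[x_p(0)+\int_0^s(A\tilde x+f)_p-B\Big]^+,$$

with $\tilde x(0)=x(0)$. The running maximum is Lipschitz in the uniform norm, so Picard iteration yields a Lipschitz solution. It satisfies $\ell\ge0$, $\tilde x_p\le B$, and $\ell=0$ a.e. on $\{\tilde x_p<B\}$.

Applying P4 to $\tilde x-B\mathbf 1$ shows that all levels are at most $B$. Almost everywhere on $\{\tilde x_p=B\}$ we therefore have $\dot{\tilde x}_p=0$ and $(A\tilde x)_p\le0$, so $\ell\le gh$. Set $\tilde h=h-\ell/g$ where $g>0$, and $\tilde h=h$ elsewhere. Then $\tilde x$ is the trajectory of $(\tilde u,\tilde h)$, and (4) holds because $\varphi$ is nonincreasing.

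The difference $w=x-\tilde x$ satisfies $\dot w=Aw-c(u-\tilde u)e_0+\ell e_p$. Where $w_p>0$ we have $\tilde x_p<B$, and hence $\ell=0$. By P4, $\tilde x\ge x$. In particular, $\tilde r\ge0$.

b) In the same way, solve $\dot{\tilde x}=A\tilde x-cue_0+\ell e_0$ with reflection at $\tilde r=0$. Then $\tilde r\ge0$, $\ell\ge0$, and $\ell=0$ a.e. on $\{\tilde r>0\}$. Almost everywhere on $\{\tilde r=0\}$ we have $\ell=cu-k^\top\tilde b\le cu$. Set $\tilde u=u-\ell/c$.

The difference $w=\tilde x-x$ satisfies $\dot w=Aw+\ell e_0-ghe_p$, and $\ell=0$ where $w_0>0$. By P4, $\tilde x\le x$, which also gives the upper bounds in (3). ■

The next lemma says that batteries which are empty at the same positive time cannot go on to carry the full load without recharging. It is the only place where Assumption 1 enters.

*Lemma 2:* Let $\pi$ be admissible, $0<\tau<T$ and $C\subseteq S$. Suppose every $j\in C$ has $r_j(\tau)=0$ and $h_j=0$ on $(\tau,T)$. Then

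$$\int_\tau^T\sum_{j\in C}u_j\,dt<T-\tau .$$

*Proof:* Consider one battery of $C$. Variation of constants for the bound wells gives

$$y(t;b(\tau))=y(t+\tau;b(0))+\int_0^\tau\big[y(t+\tau-s;\kappa)\,r(s)+y(t+\tau-s;e_p)\,g(s)h(s)\big]ds,$$

where the last term is absent if $p=0$. By Assumption 1 and P2, this is nonincreasing in $t$. Hence

$$Y(t)=\sum_{j\in C}y_j(t;b_j(\tau))/c_j$$

is nonincreasing. It is also analytic and tends to zero.

For small $\eta>0$, each battery of $C$ satisfies

$$0\ge r(\tau)-r(\tau-\eta)\ge\int_{\tau-\eta}^\tau\big(k^\top b-\bar kr-cu\big)\,ds .$$

Divide by $c\eta$, sum over $C$, use (5), and let $\eta\to0$. This gives $Y(0)\le1$. It follows that $Y(t)<1$ for all $t>0$, since otherwise $Y$ would equal $1$ on an interval and thus everywhere.

Let $m=(m_1,\dots,m_n)^\top$, so that $m^\top F=-k^\top$. After time $\tau$, the total charge $r+m^\top b$ of a battery of $C$ has derivative $-cu$. Since $r\ge0$, we also have $b(T)\ge e^{F(T-\tau)}b(\tau)$. Therefore

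$$c\int_\tau^Tu\,dt\le m^\top\big(I-e^{F(T-\tau)}\big)b(\tau)=\int_0^{T-\tau}y(t;b(\tau))\,dt .$$

Dividing by $c$ and summing over $C$ bounds the work by $\int_0^{T-\tau}Y\,dt<T-\tau$. ■

We now fix a target vector $z\ge0$ and try to remove all residual energy in excess of it, without increasing any recharge rate.

*Lemma 3:* Let $\pi^+$ be admissible, with $R(\pi^+)\ge z\ge0$ and $W(\pi^+)\ge Q$. Then there is an admissible $\pi$ with $h\le h^+$ and $R(\pi)\ge z$ that satisfies one of the following.

i) $R(\pi)=z$ and $W(\pi)\ge Q$.

ii) $W(\pi)=T$, and every battery that works has $h_i=0$ and $r_i(T)>z_i$.

*Proof:* Let $\mathcal A$ be the set of admissible policies with $h\le h^+$, $R\ge z$ and $W\ge Q$. Put $H(\pi)=\int_0^T\sum_ih_i\,dt$.

*Step 1: Choice of the recharge rates.* Starting from $\pi^1=\pi^+$, choose $\pi^{\nu+1}\in\mathcal A$ with $h^{\nu+1}\le h^\nu$ and

$$H(\pi^{\nu+1})\le\inf\{H(\pi):\pi\in\mathcal A,\ h\le h^\nu\}+1/\nu .$$

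The rates $h^\nu$ decrease to a limit $h^*$, and a subsequence of $u^\nu$ converges weakly to some $u^*$. Since $u_i^\nu\le\varphi_i(h_i^\nu)\le\varphi_i(h_i^*)$, we have $u_i^*\le\varphi_i(h_i^*)$. By P3, $(u^*,h^*)\in\mathcal A$.

Any $\pi\in\mathcal A$ with $h\le h^*$ has $H(\pi)\ge H(\pi^{\nu+1})-1/\nu$ for all $\nu$. Consequently,

$$\pi\in\mathcal A\ \text{ and }\ h\le h^*\quad\Longrightarrow\quad h=h^*.\tag{9}$$

*Step 2: Choice of the discharge rates.* The policies of $\mathcal A$ with $h=h^*$ form a convex, weakly compact set. So does the nonempty subset $\mathcal C$ on which $W$ is largest. Take a sequence $\pi_1,\pi_2,\dots$ that is dense in $\mathcal C$, and let $\pi=\sum_\nu2^{-\nu}\pi_\nu\in\mathcal C$.

A continuous affine functional that is nonnegative on $\mathcal C$ and vanishes at $\pi$ vanishes at every $\pi_\nu$, and hence on $\mathcal C$. Thus

$$\text{if } r_j(t)>0 \text{ or } r_j(T)>z_j \text{ holds for some member of } \mathcal C,\text{ the same inequality holds for } \pi.\tag{10}$$

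If $R(\pi)=z$, then i) holds. Assume otherwise; we will show that $\pi$ satisfies ii).

*Step 3: Batteries with a surplus.* Call $j$ *rich* if $r_j(T)>z_j$. For a rich $j$, let $t_j<T$ be the last zero of $r_j$, with $t_j=0$ if there is none. Then

$$h_j=0\quad\text{on }(t_j,T).\tag{11}$$

Otherwise, we could multiply $h_j$ by $1-\epsilon$ on an interval $(t,T)$, with $t>t_j$, on which it does not vanish a.e. Since $r_j$ has a positive minimum on $[t,T]$, the policy would stay in $\mathcal A$ for small $\epsilon$, contradicting (9).

Let $i$ be a rich battery with the smallest $t_i$, and put $\tau=t_i$. Then

$$\sum_{j\in S}u_j=1\quad\text{on }(\tau,T).\tag{12}$$

Otherwise, we could add $\epsilon(1-\sum_ju_j)$ to $u_i$ on a suitable interval $(t,T)$ with $t>\tau$. By (11), this respects (4). For small $\epsilon$, it gives a policy of $\mathcal A$ with recharge rates $h^*$ and more work, contradicting $\pi\in\mathcal C$.

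*Step 4: Batteries that work after $\tau$.* Let $C$ be the set of batteries that work on $(\tau,T)$. We claim that every $j\in C$ is rich and has $t_j=\tau$. This is clear for $j=i$, so let $j\ne i$ and define

$$s_j=\max\Big\{t\in[\tau,T]:\int_\tau^tu_j\,ds=0\Big\}<T.\tag{13}$$

Fix $t\in(s_j,T]$ and choose $t'\in(\tau,t)$ such that $j$ works on $(t',t)$. On $(t',T)$, transfer the load $\epsilon u_j$ from $j$ to $i$. For small $\epsilon$, the control of $i$ remains admissible and $r_i(T)\ge z_i$. Adjust $h_j$ by Lemma 1a).

The new policy lies in $\mathcal A$ and has the same work. By (9), the adjustment did not change $h_j$, so the new policy lies in $\mathcal C$. By (8), it has strictly larger values of $r_j(t)$ and $r_j(T)$. Hence (10) gives $r_j(t)>0$ and $r_j(T)>z_j$ under $\pi$. As $t$ was arbitrary, $j$ is rich and $\tau\le t_j\le s_j$.

Suppose $t_j>\tau$. Then $r_j(t_j)=0$ although $u_j=0$ on $(\tau,t_j)$. By the positivity in P1, this forces $x_j(\tau)=0$ and $g_jh_j=0$ on $(\tau,t_j)$, so that $x_j(t_j)=0$. With (11), we get $r_j(T)\le0$, which is impossible for a rich battery. This proves the claim.

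If $\tau>0$, then the claim, (11) and (12) contradict Lemma 2. Hence $\tau=0$, and the same three statements give ii). ■

In case ii), the load is already at its maximum and the working batteries have no recharge left to remove. The remaining surplus must be eliminated by rescheduling the load.

*Lemma 4:* Let $\mathcal D$ be the set of admissible policies with $h=0$ and $R\ge z$, where $z\ge0$. If $\mathcal D$ contains a policy with $R=z$ and a policy with $W=T$, then it contains a policy with both properties.

*Proof:* The set $\mathcal D$ is convex and weakly compact. On it, define the nonnegative affine functionals

$$E=\sum_i\big(r_i(T)-z_i\big),\qquad L=T-W,$$

and let $\mu$ be the minimum of $\max\{E,L\}$. Suppose $\mu>0$.

Every minimizer has $E=L=\mu$. Indeed, if $E<\mu$, a small step toward the policy with $L=0$ makes both functionals smaller than $\mu$. The case $L<\mu$ is symmetric. It therefore suffices, for a contradiction, to take a minimizer $\pi$ and decrease $L$ within $\mathcal D$ without increasing $E$.

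Let $\sigma=1-\sum_iu_i$, so that $\int_0^T\sigma\,dt=\mu$. Let $\tau\in(0,T]$ be the essential supremum of $\{t:\sigma(t)>0\}$.

*Case 1: $\tau=T$.* Some battery has $r_i(T)>z_i\ge0$, so $r_i>0$ on an interval $[t,T]$ with $t<T$. Add $\epsilon\sigma$ to $u_i$ on this interval. For small $\epsilon$, the policy stays in $\mathcal D$, and both $E$ and $L$ decrease.

*Case 2: $\tau<T$.* The load is full on $(\tau,T)$. By Lemma 2, some battery $j$ that works there has $r_j(\tau)>0$. Define $s_j$ by (13). Since $u_j=0$ on $(\tau,s_j)$, we have $r_j>0$ on $[\tau,s_j]$. Hence $r_j>0$ on some $[t_1,t_2]$ with $0<t_1<\tau\le s_j<t_2<T$.

We move some of the load of $j$ to an earlier time. Write $a=a_j$, and let

$$f_1=\sigma\,\mathbf 1_{(t_1,\tau)},\qquad f_2=u_j\,\mathbf 1_{(\tau,t_2)} .$$

Both functions have positive integrals. Choose $\gamma>0$ so that $f=f_1-\gamma f_2$ satisfies

$$\int_0^Ta(T-s)f(s)\,ds=0,\tag{14}$$

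and replace $u_j$ by $u_j+\epsilon f$. For small $\epsilon$, (4) and (5) still hold, and $r_j$ stays positive on $[t_1,t_2]$. The trajectory is unchanged before $t_1$, and $r_j(T)$ is unchanged by (14).

For $t\in[t_2,T]$, log-convexity of $a$ makes $\chi(s)=a(t-s)/a(T-s)$ nondecreasing on $[0,t]$. Since $f\ge0$ before $\tau$ and $f\le0$ after it, (14) gives

$$\int_0^ta(t-s)f(s)\,ds=\int_0^t\big(\chi(s)-\chi(\tau)\big)a(T-s)f(s)\,ds\le0 .$$

So $r_j(t)$ does not decrease, and the new policy lies in $\mathcal D$ with the same $E$. Finally, since $a$ is strictly decreasing,

$$a(T-\tau)\int_0^Tf\,ds=\int_0^T\big(a(T-\tau)-a(T-s)\big)f(s)\,ds>0 .$$

Thus $L$ decreases. Both cases are contradictory, so $\mu=0$. ■

The last lemma lets us interpolate between policies despite the nonconvexity of (4). For the target $z$, let

$$S_1=\{i:\rho_i(T)<z_i\},\qquad S_2=\{i:\rho_i(T)\ge z_i\}.$$

Call an admissible policy *reduced* if $R=z$, $u_i=0$ for $i\in S_1$, and $h_i=0$ for $i\in S_2$. By P3, the reduced policies form a convex set.

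*Lemma 5:* Let $(u_i,h_i)$ be admissible for battery $i$.

a) If $i\in S_1$ and $r_i(T)\ge z_i$, some admissible $(0,\tilde h_i)$ with $\tilde h_i\le h_i$ has residual energy $z_i$.

b) If $i\in S_2$ and $r_i(T)\le z_i$, some admissible $(\tilde u_i,0)$ with $\tilde u_i\le u_i$ has residual energy $z_i$.

Consequently, every admissible $\pi$ with $R(\pi)=z$ is joined to a reduced policy $\tilde\pi\le\pi$ by a line segment of admissible policies with $R=z$.

*Proof:* For a), Lemma 1a) with $\tilde u=0$ gives a control with residual energy at least $z_i$. For b), Lemma 1b) gives one with residual energy at most $z_i$. In either case, multiply this control by $\theta\in[0,1]$. The result is admissible by P1 and P3. Its residual energy is affine in $\theta$ and equals $\rho_i(T)$ at $\theta=0$, so it equals $z_i$ for some $\theta$.

Applying a) or b) to each battery of $\pi$ gives $\tilde\pi$. Along the segment, both rates are at most those of $\pi$, so (4) holds. The other constraints are convex. ■

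*Theorem 1:* Under Assumption 1, let $\pi^-$ and $\pi^+$ be admissible policies, and let $z$ and $Q$ satisfy

$$R(\pi^-)\le z\le R(\pi^+),\qquad W(\pi^-)\le Q\le W(\pi^+).$$

Then there is an admissible policy $\pi$ with $R(\pi)=z$, $W(\pi)=Q$, and $h_i\le h_i^+$ for all $i\in S$.

*Proof:* Note that $z\ge0$ and $Q\le T$. Apply Lemma 5a) to the controls of $\pi^+$ for $i\in S_1$, and Lemma 5b) to the controls of $\pi^-$ for $i\in S_2$. The resulting policy $\pi^0$ has $u^0\le u^-$, so it satisfies (5). It is reduced, with $h^0\le h^+$ and $W(\pi^0)\le Q$.

It suffices to join $\pi^0$ to a policy with $W\ge Q$ by a continuous path of admissible policies with $R=z$ and $h\le h^+$. Some point of such a path has $W=Q$. Let $\pi^1$ be the policy given by Lemma 3.

*Case 1: $\pi^1$ satisfies i).* Lemma 5 joins $\pi^1$ to a reduced policy $\pi^2\le\pi^1$. The segment from $\pi^2$ to $\pi^0$ consists of reduced policies. These two segments form the required path.

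*Case 2: $\pi^1$ satisfies ii).* Every battery that works under $\pi^1$ has $\rho_i(T)\ge r_i(T)>z_i$, and so belongs to $S_2$. Consider the system formed by $S_2$ alone. Keeping the discharge rates of $\pi^1$ and switching off all chargers gives an admissible policy of this system with $W=T$ and $r_i(T)\ge z_i$. The restriction of $\pi^0$ to $S_2$ has no recharging and has $r_i(T)=z_i$.

By Lemma 4, this system has an admissible policy with no recharging, $W=T$ and $r_i(T)=z_i$. Adjoining the controls of $\pi^0$ on $S_1$ gives a reduced policy $\pi^2$ with $h^2\le h^+$ and $W(\pi^2)=T\ge Q$. The segment from $\pi^0$ to $\pi^2$ is the required path. ■

We now apply Theorem 1 to problem (6). Define

$$\underline r=\min\Big\{\max_{i\in S}r_i(T):\ \pi\text{ admissible},\ h=0,\ W(\pi)\le Q\Big\}.$$

Let $\bar r_i$ be the largest residual energy of battery $i$ over its admissible controls with $u_i=0$, and put $\bar r=\min_i\bar r_i$. By P3, these quantities are values of convex problems and are attained.

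*Theorem 2:* Under Assumption 1, the following hold.

a) A feasible policy equalizing at level $v$ exists if and only if $\underline r\le v\le J(\pi)$ for some $\pi\in\Pi$.

b) If some feasible policy is equalizing, then for every $\pi\in\Pi$ there is an equalizing $\pi'\in\Pi$ with $J(\pi')\ge J(\pi)$. In particular, the supremum of $J$ over equalizing feasible policies is $J^*$. If an optimal policy exists, then an equalizing optimal policy exists.

*Proof:* Given a feasible policy equalizing at level $v$, apply Lemma 1b) to every battery. This gives an admissible policy with $h=0$, $W\le Q$ and $R\le v\mathbf 1$, so $\underline r\le v$. Conversely, let $\underline r\le v\le J(\pi)$. Apply Theorem 1 with $z=v\mathbf 1$, $\pi^+=\pi$, and $\pi^-$ a policy attaining $\underline r$. This proves a).

For b), let $\pi_0\in\Pi$ be equalizing. Then $v=\max\{J(\pi_0),J(\pi)\}$ satisfies the condition in a). ■

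*Remark 2:* The policy in Theorem 1 never recharges faster than $\pi^+$. Theorems 1 and 2 therefore remain valid under any additional constraint on $h$ that is preserved when rates are lowered. An example is a shared charger, $\sum_ih_i(t)\le1$.

It remains to treat the case in which equalization is infeasible.

*Theorem 3:* Under Assumption 1, suppose that $\Pi\ne\varnothing$ and that no feasible policy is equalizing. Then an optimal policy exists, and $J^*=\bar r$.

*Proof:* Call a policy *split* if each battery has $u_i=0$ or $h_i=0$ on all of $[0,T]$. Let $\pi\in\Pi$ and $v=J(\pi)$. We claim that some split feasible policy has $R\ge v\mathbf 1$, with strict inequality for every battery that works.

Apply Lemma 3 with $\pi^+=\pi$ and $z=v\mathbf 1$. In case ii), multiplying all discharge rates by $Q/T$ gives the claimed policy. In case i), Lemma 5 gives a segment of equalizing admissible policies from one with $W\ge Q$ to a reduced policy $\tilde\pi$. By hypothesis, no point of this segment has $W=Q$, so $W(\tilde\pi)>Q$. Multiply the discharge rates of $\tilde\pi$ by $Q/W(\tilde\pi)<1$. This strictly raises the residual energy of every working battery. In both cases, the scaling preserves admissibility because working batteries do not recharge. The claim follows.

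By P3, the split feasible policies form a finite union of weakly compact sets, on which $J$ attains a maximum. By the claim, this maximum is $J^*$, so an optimal policy exists.

Now apply the claim to an optimal policy, and give each battery that does not work a control attaining $\bar r_i$. If $\bar r>J^*$, the result is a feasible policy with $J>J^*$, which is impossible. Hence $\bar r\le J^*$. The reverse inequality follows from Lemma 1a) with $\tilde u=0$. ■

*Remark 3:* By Theorem 3, the hypothesis of Theorem 2b) holds automatically whenever $\Pi\ne\varnothing$ and $J^*<\bar r$. Also, if every $\varphi_i$ is continuous and concave, then $\Pi$ is weakly compact, so an optimal policy exists whenever $\Pi\ne\varnothing$.

## IV. Limits of the Equalization Property

In this section, we show that Theorem 2b) cannot be freed of a condition on the recovery flow, nor of the proviso that an optimal policy exists.

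### A. Necessity of the Condition on the Network

By Remark 1, a network with $k^\top F\le0$ satisfies Assumption 1 for every port and every initial state. For every other network, equalization can be strictly costly.

*Theorem 4:* Let a network of wells satisfy $(k^\top F)_p>0$ for some $p\ge1$. Then there is an instance of (6) with two batteries and constant chargers in which battery 1 has this network and port $p$, battery 2 is a two-well KBM, and the following holds for every choice of $\varphi_1,\varphi_2$. Equalizing feasible policies exist, but the supremum of $J$ over them is strictly less than $J^*$.

*Proof:* Let $a$ and $d$ be the kernels in (8) for the given network and port, and put $\alpha(t)=\int_0^ta\,ds$. Expanding $e^{At}$ by means of (7) gives

$$d(t)-k_p\alpha(t)=\tfrac12(k^\top F)_p\,t^2+O(t^3).$$

The function $d$ is analytic, vanishes at $0$ and is positive afterward. We can therefore fix $T>0$ such that $d$ is increasing on $[0,T]$ and $d(T)>k_p\alpha(T)$. Since $d(t)/\alpha(t)\to k_p$ as $t\to0$, there is $t_0\in(0,T)$ with $d(T-t_0)>\alpha(T)d(t_0)/\alpha(t_0)$. Define

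$$\gamma=\frac{d(T-t_0)}{d(t_0)},\qquad\epsilon=\frac{\gamma\alpha(t_0)-\alpha(T)}2>0,\qquad\delta=\frac\epsilon\gamma<T .$$

Take $Q=T$. Battery 1 has $c=1$, $x(0)=0$ and $g\equiv G$. We choose $G$ so large that recharging at full rate on $[0,\delta/4]$ raises all its levels to at least $T+\epsilon$. Its capacity is $B=GT$, which by P1 cannot be exceeded.

Battery 2 has $m_1=k_{01}=1$, $g=0$ and discharge coefficient $c_2=\epsilon/(4T)$. Both its wells start at the capacity $\epsilon/2$. It can carry any load without emptying, and its kernel $(1+e^{-2t})/2$ lies in $[1/2,1]$. Writing $\omega=\int_0^Tu_2\,dt$, we have

$$\epsilon/4\le\epsilon/2-c_2\omega\le r_2(T)\le\epsilon/2-c_2\omega/2.\tag{15}$$

An equalizing feasible policy exists. Indeed, take $u_2\equiv1$, $u_1=h_2=0$ and $h_1=\theta\mathbf 1_{[0,\delta/4]}$, and choose $\theta\in[0,1]$ so that $r_1(T)=r_2(T)$.

Every feasible policy has $u_1=1-u_2$. Since $a\le1$, the constraint $r_1(t_0)\ge0$ gives

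$$d(t_0)\int_0^{t_0}Gh_1\,ds\ge\alpha(t_0)-\omega .$$

Consequently,

$$r_1(T)\ge d(T-t_0)\int_0^{t_0}Gh_1\,ds-\alpha(T)\ge2\epsilon-\gamma\omega .$$

If $\omega\le\delta$, then $r_1(T)\ge\epsilon>r_2(T)$. Every equalizing feasible policy therefore has $\omega>\delta$, and by (15) its level is below $\epsilon/2-c_2\delta/2$.

On the other hand, let battery 2 carry the load on $[0,\delta/4]$ while battery 1 recharges at full rate, and let battery 1 carry it afterward. By P1, $r_1\ge\epsilon$ on $[\delta/4,T]$, so this policy is feasible. By (15), it has $J\ge\epsilon/2-c_2\delta/4$. ■

Thus $k^\top F\le0$ is necessary and sufficient for a network to have the property in Theorem 2b) for all ports, chargers and initial states, in combination with any batteries satisfying Assumption 1. The simplest network that fails is a chain of three wells charged at the far end. There, the charge needed to take over the load early keeps arriving after the charger is off, and leaves a surplus that cannot be used up.

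### B. Nonexistence of an Optimal Policy

Chattering along the boundary $r=0$ is discussed in [1] and [5]. We show that it can prevent the supremum in (6) from being attained, even though equalization is feasible.

*Proposition 1:* Consider two identical batteries with $n=p=m_1=k_{01}=1$, $c=2$, $g\equiv1$, $B=3$, $r(0)=0$ and $b(0)=2/3$, under the constraint $uh=0$. Let $T=2$ and $Q=2/3$. Then an equalizing feasible policy exists, but no optimal policy exists.

*Proof:* By P1, no level can exceed $8/3$, so the capacity is never reached. Let both batteries recharge at full rate until $t=4/3$, when all levels exceed $2/3$, and then discharge at rate $1/2$. This policy is feasible and equalizing.

For an admissible control of one battery, put $U(t)=\int_0^tu\,ds$ and $\zeta=1-u-h\ge0$. The function $\xi=r-2b+4/3$ satisfies

$$\dot\xi=-\tfrac32\xi-\tfrac32r+2\zeta,\qquad\xi(0)=0 .$$

The balance of total charge reads $t-3U-\int_0^t\zeta\,ds=r+b-2/3=(3r-\xi)/2$. Eliminating $\xi$, we obtain

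$$t-3U(t)=\tfrac32r(t)+\int_0^t\Big[\big(1-e^{-3(t-s)/2}\big)\zeta(s)+\tfrac34e^{-3(t-s)/2}r(s)\Big]ds\ge0 .$$

Every feasible policy thus has $U_i(t)\le t/3$ and $U_1(t)+U_2(t)\le\frac23\min\{t,1\}$.

Next, substitute $h=1-u-\zeta$ in (8), where $a(t)=(1+e^{-2t})/2$ and $d(t)=(1-e^{-2t})/2$. Integrating by parts and using $U_1(T)+U_2(T)=Q$ gives

$$r_1(T)+r_2(T)=K+\int_0^Te^{-2(T-s)}(U_1+U_2)\,ds-\int_0^Td(T-s)(\zeta_1+\zeta_2)\,ds,\tag{16}$$

where $K$ does not depend on the policy.

Let $\hat J$ be the residual energy that (2) assigns to the control $\hat u=\frac13\mathbf 1_{[0,1]}$, $\hat h=1-\hat u$. By (16), every feasible policy has $J\le\hat J$. Equality would require $\zeta_i=0$ a.e. and $U_i(t)=t/3$ on $[0,1]$. This means $u_i=1/3$ and $h_i=2/3$ there, which violates $u_ih_i=0$. So $J<\hat J$ on $\Pi$.

It remains to show that $J^*=\hat J$. For $\eta\in(0,1)$, consider the control $u^\eta=\frac13\mathbf 1_{[\eta,1+\eta]}$, $h^\eta=1-u^\eta$. The initial state is an equilibrium of (2) for $(u,h)=(1/3,2/3)$. Comparison with this equilibrium in (8) shows that $r^\eta>0$ on $(0,T]$.

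Divide $[\eta,1+\eta]$ into $3M$ equal, consecutively numbered intervals. Let battery $i\in\{1,2\}$ discharge at rate $1$ on the intervals whose number is congruent to $i$ modulo $3$, and recharge at rate $1$ at all other times. This policy satisfies (4) and (5) and has work $Q$. Each of its trajectories $r_i$ coincides with $r^\eta$ on $[0,\eta]$ and, by P3, converges uniformly to $r^\eta$ as $M\to\infty$. The policy is therefore feasible for large $M$. Letting $M\to\infty$ and then $\eta\to0$ gives $J^*=\hat J$. ■

## V. Conclusion

We have shown that, for nonidentical batteries modeled by finite linear networks of wells with fading recovery flow, the attainable combinations of residual energies and work form an order-convex set. This holds with both state constraints and the ban on simultaneous charging and discharging in force. As a result, requiring equal residual energies does not lower the optimal value whenever the requirement is feasible. The reduction of the max-min problem to one with terminal equality constraints, on which the solution in [1] is built, is therefore valid for this whole class. We have also identified exactly the networks for which it is valid for all chargers and initial states.

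Our results concern measurable controls. They do not give optimal policies in closed form, nor do they bound the number of switches. Since Proposition 1 shows that the optimal value may be approached without being attained, a natural next question is how much is lost when switching is limited or carries a cost.

## References

[1] T. Wang and C. G. Cassandras, "Optimal control of multibattery energy-aware systems," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 5, 2013, doi: 10.1109/TCST.2012.2219309.

[2] J. Manwell and J. McGowan, "Lead acid battery storage model for hybrid energy systems," *Solar Energy*, vol. 50, no. 5, pp. 399–405, 1993.

[3] D. Rakhmatov and S. Vrudhula, "An analytical high-level battery model for use in energy management of portable electronic systems," in *Proc. Int. Conf. Comput.-Aided Design*, 2001, pp. 488–493.

[4] I. Kaj and V. Konané, "Modeling battery cells under discharge using kinetic and stochastic battery models," arXiv:1604.00190, 2016.

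[5] T. Wang and C. G. Cassandras, "Optimal control of batteries with fully and partially available rechargeability," *Automatica*, vol. 48, no. 8, pp. 1658–1666, 2012.

[6] M. R. Jongerden and B. R. Haverkort, "Lifetime improvement by battery scheduling," in *Measurement, Modelling, and Evaluation of Computing Systems and Dependability and Fault Tolerance*. Berlin, Germany: Springer, 2012.

[7] M. Fox, D. Long, and D. Magazzeni, "Plan-based policies for efficient multiple battery load management," *J. Artif. Intell. Res.*, vol. 44, 2012, arXiv:1401.5859.

[8] C. G. Cassandras, T. Wang, and S. Pourazarm, "Optimal routing and energy allocation for lifetime maximization of wireless sensor networks with nonideal batteries," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 1, pp. 86–98, 2014.

[9] M. P. Evans, S. H. Tindemans, and D. Angeli, "A graphical measure of aggregate flexibility for energy-constrained distributed resources," arXiv:1805.09315, 2018.

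[10] S. Zachary, S. Tindemans, M. Evans, J. Cruise, and D. Angeli, "Scheduling of energy storage," arXiv:2006.16979, 2020.

[11] M. Elsaadany and M. R. Almassalkhi, "Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits," arXiv:2606.01562, 2026.

[12] L. E. Dubins and E. H. Spanier, "How to cut a cake fairly," *Amer. Math. Monthly*, vol. 68, no. 1, pp. 1–17, 1961.

[13] H. Brézis and F. E. Browder, "A general principle on ordered sets in nonlinear functional analysis," *Adv. Math.*, vol. 21, no. 3, pp. 355–364, 1976.

[14] A. V. Skorokhod, "Stochastic equations for diffusion processes in a bounded region," *Theory Probab. Appl.*, vol. 6, no. 3, pp. 264–274, 1961.

[15] H. L. Smith, *Monotone Dynamical Systems*. Providence, RI: Amer. Math. Soc., 1995.
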